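# Learning in a Drifting Environment Without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Long's theorem that a concept class of VC-dimension $d$ can be tracked to accuracy $\epsilon$ at drift rate $c\epsilon^3/d$ in the agnostic case and $c\epsilon^2/d$ in the realizable case. In the agnostic case, a one-variable Taylor expansion and an induction replace both chaining and the packing bounds on which it depends. The realizable case follows from a dimension count.

The same argument gives the optimal sample complexity of agnostic learning in a fixed environment.

**Keywords:** Concept drift, agnostic learning, VC theory, Rademacher averages, Lindeberg's method, one-inclusion graphs.

## 1. Introduction

When the distribution of the examples changes slowly, a learner must balance the number of examples it uses against their age. Helmbold and Long [9] and Bartlett [1] asked how much change can be tolerated. For a class of VC-dimension $d$, Long [10] proved that a total variation distance of $c\epsilon^3/d$ between consecutive distributions allows prediction with error within $\epsilon$ of the best in the class. He also proved that $c\epsilon^2/d$ suffices if at each time some member of the class has no error. Both rates are optimal up to the constant [2, 1].

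In this paper we reprove both statements in Long's models, with $c=1/4000$ and $c=1/121$ (Theorems 2 and 3). We assume no result from learning theory or empirical process theory, not even Sauer's lemma.

The difficulty in the agnostic case is to bound a Rademacher average on $m$ points by $O(\sqrt{dm})$, with no logarithmic factor. Long does this, in the form of a tail bound, by chaining together with Haussler's packing theorem [7]. Mohri and Muñoz Medina [13] simplified the passage from Rademacher averages to tracking, and we follow them in that step. For the $O(\sqrt{dm})$ bound itself they appeal to chaining, as does recent work such as [11]. A complete proof along those lines first derives a packing bound [5, 7]. It then builds nets at all scales, decomposes each function along the nets, and bounds the increments.

We use none of these steps. If each random sign is kept with probability $1/4$ and the survivors are doubled, the first three moments do not change. So the Rademacher average is at most twice that of a random quarter of the coordinates, plus a small error. Since $\sqrt{dm}=2\sqrt{dm/4}$, the bound follows by induction. The comparison is Lindeberg's replacement method applied to a smoothed maximum, a technique found in Chatterjee [3] and in [4]. We have not seen it iterated in this way before.¹

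In the realizable case we keep Long's idea, which extends the one-inclusion algorithm [8]: orient the whole hypercube so that vertices near the class have small outdegree. Long applies the orientation theorem of [8] to overlapping layers of the cube and combines the results. Mathiasen, Qian and Zhivotovskiy [11] obtain a sharper orientation from the Rademacher bound and Hall's theorem. We orient the cube greedily in one pass, using the lemma that also gives us Sauer's bound. Our learner then puts the test point in the place of a random training example. This removes the sorting, the exchange of distributions, and the random tags for repeated points that are used in [10].

### 1.1. Agnostic learning in a fixed environment

Long also reproves a consequence of Talagrand's work [18]: without drift, $O((d+\log(1/\delta))/\epsilon^2)$ examples suffice for agnostic learning. We recover this as Theorem 1. Its proof quotes McDiarmid's inequality, which the two drift theorems do not need.

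## 2. Preliminaries

As in [10], $X$ is a countable set and $\mathcal F$ is a class of functions from $X$ to $\{0,1\}$. For $G\subseteq\{0,1\}^m$ and $S\subseteq\{1,\dots,m\}$, let $G|_S$ be the set of restrictions to $S$ of members of $G$. We say that $G$ *shatters* $S$ if $G|_S=\{0,1\}^S$, and $\mathrm{VCdim}(G)$ is the largest size of a shattered set. For $\vec x\in X^m$, with repetitions allowed, put
$$\mathcal F(\vec x)=\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}.$$
Then $d=\mathrm{VCdim}(\mathcal F)$ is the largest VC-dimension of any $\mathcal F(\vec x)$. Throughout, $1\le d<\infty$ and $0<\epsilon\le1$.

For a distribution $P$ on $X\times\{0,1\}$, let $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. A sequence $P_1,P_2,\dots$ of such distributions is *$\Delta$-gradual* if $2|P_t(E)-P_{t+1}(E)|\le\Delta$ for every $t$ and every event $E$. At time $t$, a possibly randomized learner has seen independent examples from $P_1,\dots,P_{t-1}$ and outputs a hypothesis $h$. Its probability of a mistake on the next example is $\mathbf E\,\mathrm{er}_{P_t}(h)$.

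The class $\mathcal F$ is *$(\epsilon,\Delta)$-trackable in the agnostic case* if some learner achieves
$$\mathbf E\,\mathrm{er}_{P_t}(h)\le\inf_{f\in\mathcal F}\mathrm{er}_{P_t}(f)+\epsilon$$
for every $\Delta$-gradual sequence and all large $t$. In the *realizable case*, this is required only of sequences in which each $P_t$ has some $f_t\in\mathcal F$ with $\mathrm{er}_{P_t}(f_t)=0$.

Both of our learners use only the last $m$ examples. At a time $t>m$, renumber these as $(x_1,y_1),\dots,(x_m,y_m)$. Call their distributions $D_1,\dots,D_m$, and put $D=\frac1m\sum_iD_i$. The distribution from $j$ steps ago differs from $P_t$ by at most $j\Delta/2$ on any event, so
$$\frac1m\sum_{i=1}^m\sup_E|D_i(E)-P_t(E)|\le\kappa,\qquad\text{where }\kappa=\frac{(m+1)\Delta}4.\tag{1}$$
In particular, $|\mathrm{er}_D(h)-\mathrm{er}_{P_t}(h)|\le\kappa$ for every $h$.

The *hypercube* is the graph on $\{0,1\}^m$ in which vertices are adjacent when they differ in exactly one coordinate. The next lemma serves both analyses. Its spanning argument is that of Smolensky [17] and Gurvits [6], and its edge count is Pabbaraju's [14]. We add only that the basis can be chosen one vertex at a time.

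**LEMMA 1** *Let $v^1,\dots,v^N$ be distinct vertices of the hypercube. There are distinct sets $S_1,\dots,S_N$ such that $\{v^1,\dots,v^j\}$ shatters $S_j$ for each $j$, and the number of edges among $v^1,\dots,v^N$ is at most $\sum_j|S_j|$.*

**Proof:** Write $U_j=\{v^1,\dots,v^j\}$ and $M_S(v)=\prod_{i\in S}v_i$. The monomials $M_S$ span the real functions on $U_j$. If a pattern $a\in\{0,1\}^S$ is missing from $U_j|_S$, then $\prod_{i\in S}(v_i+a_i-1)$ vanishes on $U_j$. Expanding the product expresses $M_S$ on $U_j$ through monomials of lower degree. So the monomials of the sets shattered by $U_j$ already span.

Suppose $M_{S_1},\dots,M_{S_{j-1}}$ form a basis for the functions on $U_{j-1}$. They remain independent on $U_j$, so some $S_j$ shattered by $U_j$ completes them to a basis there. This defines distinct sets $S_1,\dots,S_N$.

Suppose $U_N$ contains $e_i$ edges in direction $i$. These edges are disjoint, so the functions on $U_N$ that are constant on each of them form a space of dimension $N-e_i$. This space contains every $M_{S_j}$ with $i\notin S_j$. By independence, at least $e_i$ of the sets $S_j$ contain $i$. Now sum over $i$. □

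For $0<u\le1$, the number of subsets of an $m$-element set that have size at most $r$ is at most
$$\sum_Su^{|S|-r}=(1+u)^mu^{-r}.\tag{2}$$
Since the sets in Lemma 1 are distinct, we obtain Sauer's lemma [15, 16, 19] in the following form: if $G\subseteq\{0,1\}^m$ and $\mathrm{VCdim}(G)\le d$, then
$$|G|\le(1+u)^mu^{-d}.\tag{3}$$

## 3. Agnostic Learning

We first bound Rademacher averages and apply the bound without drift. We then allow drift.

### 3.1. Fixed environment

For nonempty $G\subseteq\{0,1\}^m$ and independent uniform signs $\sigma_i\in\{-1,1\}$, define
$$R(G)=\mathbf E\max_{g\in G}\sum_{i=1}^m\sigma_ig_i.$$
We allow $m=0$, in which case $R(G)=0$. Here is the comparison described in the introduction.

**LEMMA 2** *Let $G\subseteq\{0,1\}^m$ be nonempty, and let $S$ contain each coordinate independently with probability $1/4$. For every $\lambda>0$,*
$$R(G)\le2\,\mathbf E\,R(G|_S)+\frac{\ln|G|}{\lambda}+\frac{m\lambda^3}{32}.$$

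**Proof:** For $w\in\mathbf R^m$, put $\Phi(w)=\ln\sum_{g\in G}e^{w\cdot g}$, so that
$$\max_{g\in G}w\cdot g\le\Phi(w)\le\max_{g\in G}w\cdot g+\ln|G|.$$
As a function of a single coordinate, $\Phi$ has the form $\phi(s)=\ln(a+be^s)$, with $a,b\ge0$ not both zero. Put $p=\phi'\in[0,1]$ and $q=p(1-p)\in[0,1/4]$. Then $\phi''=q$, $\phi'''=q(1-2p)$ and $\phi''''=q(1-6q)$. Hence $|\phi''''|\le1/8$.

Let $\xi_i=\lambda\sigma_i$. Let $\eta_i$ be $2\lambda$ times a fresh uniform sign if $i\in S$, and $0$ otherwise. The first four moments of $\xi_i$ are $0,\lambda^2,0,\lambda^4$, and those of $\eta_i$ are $0,\lambda^2,0,4\lambda^4$. Taylor's theorem at $0$ therefore gives
$$|\mathbf E\phi(\xi_i)-\mathbf E\phi(\eta_i)|\le\frac18\cdot\frac{\lambda^4+4\lambda^4}{24}\le\frac{\lambda^4}{32}.$$
Replace $\xi_i$ by $\eta_i$ for one $i$ at a time, conditioning on the other coordinates. This yields
$$\lambda R(G)\le\mathbf E\Phi(\xi)\le\mathbf E\Phi(\eta)+\frac{m\lambda^4}{32}\le2\lambda\,\mathbf E\,R(G|_S)+\ln|G|+\frac{m\lambda^4}{32}.\qquad\square$$

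The size of $G$ enters only through the error term. For the best $\lambda$, that term has order $m^{1/4}(\ln|G|)^{3/4}$. This is far enough below $\sqrt{dm}$ that the logarithm coming from (3) does no harm.

**LEMMA 3** *If $G\subseteq\{0,1\}^m$ is nonempty and $\mathrm{VCdim}(G)\le d$, then $R(G)\le15\sqrt{dm}$.*

**Proof:** We show by induction on $k\ge0$ that, for all $m$ and all such $G$,
$$R(G)\le c_k\,(2^{-k}m+2^kd),\qquad\text{where }c_k=\frac12+\frac34\sum_{j=1}^kj\,2^{-j/2}.\tag{4}$$
For $k=0$, use $R(G)\le\mathbf E\sum_i\max(\sigma_i,0)=m/2$.

Let $k\ge1$. Since $\mathrm{VCdim}(G|_S)\le d$ and $\mathbf E|S|=m/4$, the induction hypothesis gives
$$2\,\mathbf E\,R(G|_S)\le c_{k-1}(2^{-k}m+2^kd).$$
By (3) with $u=4^{-k}$, we have $\ln|G|\le4^{-k}m+kd\ln4$. So for $\lambda=2\cdot2^{-k/2}$,
$$\frac{\ln|G|}\lambda+\frac{m\lambda^3}{32}\le2^{-k/2}\Big(\frac34\,2^{-k}m+(k\ln2)\,2^kd\Big)\le\frac34\,k\,2^{-k/2}\,(2^{-k}m+2^kd).$$
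Lemma 2 now gives (4).

Since $\sum_{j\ge1}j2^{-j/2}=4+3\sqrt2$, every $c_k$ is less than $7$. If $m\ge d$, choose $k\ge0$ with $2^k$ within a factor $\sqrt2$ of $\sqrt{m/d}$. Then $R(G)\le7(\sqrt2+1/\sqrt2)\sqrt{dm}\le15\sqrt{dm}$. If $m<d$, the bound $R(G)\le m/2$ suffices. □

What remains is standard symmetrization [19], which does not require identical distributions [2, 13]. Let $\widehat{\mathrm{er}}(f)$ be the fraction of the $m$ examples that $f$ misclassifies.

**LEMMA 4** *Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent examples whose distributions have average $D$. Put $\Gamma=\sup_{f\in\mathcal F}(\mathrm{er}_D(f)-\widehat{\mathrm{er}}(f))$. Then $\mathbf E\,\Gamma\le30\sqrt{d/m}$.*

**Proof:** Put $L_f(x,y)=|f(x)-y|$, and let $z_1',\dots,z_m'$ be an independent copy of the sample. Exchanging $z_i$ with $z_i'$ preserves the joint distribution. Together with Jensen's inequality, this gives
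$$m\,\mathbf E\,\Gamma\le\mathbf E\sup_f\sum_i\big(L_f(z_i')-L_f(z_i)\big)=\mathbf E\sup_f\sum_i\sigma_i\big(L_f(z_i')-L_f(z_i)\big)\le2\,\mathbf E\,R(G),$$
where $G=\{(L_f(z_1),\dots,L_f(z_m)):f\in\mathcal F\}$. This set is $\mathcal F(\vec x)$ with the coordinates where $y_i=1$ flipped. So its VC-dimension is at most $d$, and Lemma 3 applies. □

If $h\in\mathcal F$ minimizes $\widehat{\mathrm{er}}$, then for every $f\in\mathcal F$,
$$\mathrm{er}_D(h)\le\widehat{\mathrm{er}}(h)+\Gamma\le\widehat{\mathrm{er}}(f)+\Gamma.\tag{5}$$

**THEOREM 1 ([18, 10])** *Let $0<\delta<1$ and $m\ge(3600d+32\ln(1/\delta))/\epsilon^2$. Let $h\in\mathcal F$ minimize $\widehat{\mathrm{er}}$ on $m$ independent examples from a distribution $D$. With probability at least $1-\delta$, we have $\mathrm{er}_D(h)\le\inf_{f\in\mathcal F}\mathrm{er}_D(f)+\epsilon$.*

**Proof:** McDiarmid's inequality [12] states that if a function $Y$ of $m$ independent variables changes by at most $b$ when any one variable is changed, then $\mathbf{Pr}(Y>\mathbf EY+s)\le\exp(-2s^2/(mb^2))$ for $s>0$.

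Fix $f\in\mathcal F$ with error within $\epsilon/4$ of the infimum. Take $Y=\widehat{\mathrm{er}}(f)+\Gamma$, $b=2/m$ and $s=\epsilon/4$. By Lemma 4, $\mathbf EY\le\mathrm{er}_D(f)+\epsilon/2$. So $Y\le\mathrm{er}_D(f)+3\epsilon/4$ except with probability at most $e^{-m\epsilon^2/32}\le\delta$. Now apply (5). □

### 3.2. Drifting environment

Tracking is defined by an expectation, so Lemma 4 applies directly.

**THEOREM 2 ([10])** *If $\Delta\le\epsilon^3/(4000d)$, then $\mathcal F$ is $(\epsilon,\Delta)$-trackable in the agnostic case.*

**Proof:** Let $m=\lceil3600d/\epsilon^2\rceil$. At time $t>m$, output an $h\in\mathcal F$ with the fewest mistakes on the last $m$ examples. For any $f\in\mathcal F$ we have $\mathbf E\,\widehat{\mathrm{er}}(f)=\mathrm{er}_D(f)$. So (1), (5) and Lemma 4 give
$$\mathbf E\,\mathrm{er}_{P_t}(h)\le\mathrm{er}_D(f)+30\sqrt{d/m}+\kappa\le\mathrm{er}_{P_t}(f)+30\sqrt{d/m}+2\kappa.$$
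The middle term is at most $\epsilon/2$. So is $2\kappa=(m+1)\Delta/2$, because $m+1\le3602d/\epsilon^2$. □

## 4. The realizable case

Let $\rho(v,F)$ be the Hamming distance from $v$ to the nearest member of $F$. The following is Long's orientation lemma, with $10$ in place of $15$. The first paragraph of the proof is a short form of his counting argument [10, Lemma 15].

**LEMMA 5** *Let $F\subseteq\{0,1\}^m$ be nonempty, with $\mathrm{VCdim}(F)\le d$. The hypercube has an orientation in which each vertex $v$ has outdegree at most $10(d+\rho(v,F))$.*

**Proof:** Suppose a set $S$ of size $n$ is shattered by vertices within distance $k$ of $F$. Then every pattern on $S$ arises from a member of $F|_S$ by at most $k$ flips. By (2) and (3) with $u=1/8$,
$$2^n\le(9/8)^{2n}\,8^{d+k},$$
that is, $(128/81)^n\le8^{d+k}$. Since $(128/81)^5>8$, it follows that $n\le5(d+k)$.

Now take any nonempty set $U$ of vertices, list it in order of increasing distance from $F$, and apply Lemma 1. By the previous paragraph, $|S_j|\le5(d+\rho(v^j,F))$. The degrees in the subgraph induced by $U$ therefore sum to at most $\sum_{v\in U}10(d+\rho(v,F))$. So some $v\in U$ has at most $10(d+\rho(v,F))$ neighbors in $U$.

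Start with $U=\{0,1\}^m$. Repeatedly choose such a vertex $v$, direct its edges within $U$ away from it, and delete it from $U$. □

Fix one such orientation for each $F$. From examples $(x_1,y_1),\dots,(x_m,y_m)$, define hypotheses $h_1,\dots,h_m$ as follows. To evaluate $h_j(x)$, take the orientation for
$$\mathcal F(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_m).$$
The two vertices $(y_1,\dots,y_{j-1},b,y_{j+1},\dots,y_m)$, $b\in\{0,1\}$, form an edge. Let $h_j(x)$ be the value of $b$ at the vertex to which this edge points.

**THEOREM 3 ([10])** *If $\Delta\le\epsilon^2/(121d)$, then $\mathcal F$ is $(\epsilon,\Delta)$-trackable in the realizable case.*

**Proof:** Let $m=\lceil20d/\epsilon\rceil$. At time $t>m$, form $h_1,\dots,h_m$ from the last $m$ examples, and output one of them uniformly at random.²

The values $h_1(x_1),\dots,h_m(x_m)$ are all computed from the same orientation, the one for $\mathcal F(\vec x)$. Moreover, $h_j(x_j)\ne y_j$ exactly when the edge at $\vec y=(y_1,\dots,y_m)$ in direction $j$ points away from $\vec y$. Since $\rho(\vec y,\mathcal F(\vec x))\le m\,\widehat{\mathrm{er}}(f_t)$, Lemma 5 gives
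$$\frac1m\,\big|\{j:h_j(x_j)\ne y_j\}\big|\le\frac{10d}m+10\,\widehat{\mathrm{er}}(f_t).\tag{6}$$

The function $h_j$ does not depend on $(x_j,y_j)$, so $\mathbf{Pr}(h_j(x_j)\ne y_j)=\mathbf E\,\mathrm{er}_{D_j}(h_j)$. Also $\mathbf E\,\widehat{\mathrm{er}}(f_t)=\mathrm{er}_D(f_t)\le\kappa$, because $\mathrm{er}_{P_t}(f_t)=0$. By (1) and the expectation of (6), the probability of a mistake is
$$\frac1m\sum_{j=1}^m\mathbf E\,\mathrm{er}_{P_t}(h_j)\le\kappa+\frac1m\sum_{j=1}^m\mathbf E\,\mathrm{er}_{D_j}(h_j)\le\frac{10d}m+11\kappa.$$
The first term is at most $\epsilon/2$. Since $m+1\le22d/\epsilon$, the second is at most $121d\Delta/(2\epsilon)\le\epsilon/2$. □

## Notes

1. Random restriction is an old tool in this subject: Dudley [5] and Haussler [7] use it to bound packing numbers. Here it is applied to the Rademacher average itself. Like chaining, the proof of Lemma 3 ends by summing a convergent series, but it never approximates one member of the class by another.
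2. The learner in [10] is randomized as well. The majority vote of $h_1,\dots,h_m$ has at most twice their average error, so a deterministic learner suffices when $\Delta\le\epsilon^2/(484d)$.
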